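\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathsf{C}}
\newcommand{\Dec}{\mathsf{D}}
\newcommand{\Agg}{\mathrm{Agg}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{Beyond Linear Sketches: The Price of Robust-Compatible Compression in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Jahani-Nezhad, and Bitar call a compression from $\R^d$ to $\R^k$ \emph{robust-compatible} if a Byzantine-robust aggregation rule stays robust when it is run directly on the compressed updates. They state that a Johnson--Lindenstrauss transform achieves this with almost no change in the robustness coefficient. We show that no compression does, and we determine the true price. Our lower bounds allow nonlinear and discontinuous maps with unlimited precision. A fixed compression cannot remove even one coordinate while remaining compatible with all robust averaging rules. A randomized compression can. Suppose that $n$ clients, a fixed fraction of them malicious, use any robust rule preceded by nearest neighbor mixing. For fixed relative error and failure probability, and compression rate $d/k$ above a constant, the best robustness coefficient is
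\[
\min\{e^{\Theta(d/k)},\ \Theta(nd)\}.
\]
In the second regime we find the dependence on every parameter. With relative squared error $\delta$ and failure probability $p\le1/4$, the optimum is $\Theta((1-\delta)^2nd/p^2)$ for all $k$ up to order $(1-\delta)d/\log(nd/p)$. One malicious client forces this value, and one real coordinate attains it.
\end{abstract}

\begin{IEEEkeywords}
federated learning, Byzantine robustness, communication efficiency, dimension reduction, lower bounds
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, a federator trains a model by repeatedly combining $d$-dimensional updates from $n$ clients. Two difficulties arise at this step: (\emph{a}) \emph{robustness}, because $b$ of the clients may send arbitrary messages; and (\emph{b}) \emph{communication efficiency}, because $d$ is large.

The standard response to the first is a robust aggregation rule such as Krum~\cite{krum}, the trimmed mean, or the median~\cite{yin}. These rules are $(b,\kappa)$-robust: their squared error is at most $\kappa$ times the variance of the honest updates. Preceding them by nearest neighbor mixing (NNM) gives the optimal order $\kappa=O(b/n)$ when $b/n$ is bounded away from $1/2$~\cite{nnm}.

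Several methods combine robustness with compression. In~\cite{rammal,gupta}, the federator rebuilds a $d$-dimensional vector for each client before aggregating. In~\cite{shestakov}, it scores Johnson--Lindenstrauss (JL) sketches against a trusted gradient. Xia, Jahani-Nezhad, and Bitar~\cite{xia} propose a more modular design. All clients apply one map $\Enc:\R^d\to\R^k$, the federator runs an unmodified robust rule in $\R^k$ and broadcasts the result, and the clients apply a map $\Dec:\R^k\to\R^d$. They call the compression \emph{robust-compatible} if the composition is again robust. Their criterion is
\begin{equation}\label{eq:informal}
\|\text{output}-\bar v\|^2\le \kappa' V+\delta\|\bar v\|^2,
\end{equation}
where $\bar v$ and $V$ are the mean and variance of the honest updates. Their convergence analysis needs $\delta<1/15$.

According to~\cite[Prop.~2, Obs.~1]{xia}, a JL matrix $R$ of distortion $\epsilon$ gives $\kappa'=(1+\epsilon)^2\kappa$ and $\delta=\epsilon^2$, with $k$ independent of $d$. This is incorrect. The proof of~\cite[Lem.~1]{xia} applies the JL inequality, which holds on a finite set, to all of $\R^d$, and concludes that $\|R^TR-I\|\le\epsilon$. For $k<d$ the matrix $R$ has a kernel, so this norm is at least $1$.

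That objection concerns only linear maps, whereas the definition in~\cite{xia} allows arbitrary ones. A nonlinear map can pack many coordinates into the digits of one real number~\cite{shannon}, so neither rank nor bit counting limits it. Known limits on nonlinear encoders assume continuity~\cite{dhm}, Lipschitz bounds~\cite{cdpw}, or noise of a prescribed level~\cite{knpu}. None of these assumptions holds here. In particular, the error of a robust rule is proportional to the spread of the compressed vectors. The encoder controls that spread and can make it zero on most nearby inputs.

In this paper, we determine what robust-compatible compression can achieve, assuming only measurability of the maps. We first show that no fixed pair $(\Enc,\Dec)$ with $k<d$ satisfies~\eqref{eq:informal} for all robust rules, for any $\kappa'<\infty$ and $\delta<1$ (Theorem~\ref{thm:fixed}). We then allow shared randomness and ask for~\eqref{eq:informal} only with probability $1-p$ on each input. For every robust rule preceded by NNM, which includes those used in the experiments of~\cite{xia}, we prove
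\[
\kappa'=\Omega\Big((1-\delta)\min\Big\{e^{(1-\delta)d/(16k)},\ \frac{(1-\delta)nd}{p^2}\Big\}\Big)
\]
as soon as $(1-\delta)d/k$ exceeds a constant times $\ln(n/b)$ (Theorem~\ref{thm:lower}). Two constructions show that both terms are real. The second is tight up to an absolute constant. The first is tight up to the constant in the exponent when $\delta>0$, $p$, and $\kappa$ are fixed (Theorem~\ref{thm:main}). Thus the price grows exponentially with the compression rate until it reaches order $nd$. Beyond that rate the dimension is irrelevant: one coordinate does as well as a small multiple of $d/\log(nd)$ coordinates. We know of no earlier lower bound for nonlinear robust-compatible compression.

The proofs draw on several known ideas. Theorem~\ref{thm:fixed} uses the Borsuk--Ulam theorem as in~\cite{dhm}, with Maurey's sampling argument~\cite{pisier} taking the place of continuity. The main step of Theorem~\ref{thm:lower} is a separator lemma that treats all scales in $\R^k$ at once. It is in the spirit of the geometric separators of Miller, Teng, Thurston, and Vavasis~\cite{mttv}, and we prove it with randomly shifted grids~\cite{arora}. We combine it with hypercontractivity, as in lower bounds for locality-sensitive hashing~\cite{mnp}, and with the subdivision of Gaussian rotations of Kindler and O'Donnell~\cite{ko}. The constructions build on random ball partitions~\cite{ccggp,ai}, hierarchical partitions~\cite{bartal}, and one-bit measurements~\cite{pv}.

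\section{System Model and Preliminaries}

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The standard Gaussian measure on $\R^d$ is $\gamma$. The symbols $c_1,c_2,\dots$ are positive absolute constants. For a family $v=(v_i)_{i\in S}$ of vectors, $\bar v$ is its mean and $V(v)=\frac1{|S|}\sum_{i\in S}\|v_i-\bar v\|^2$ is its variance.

\subsection{Problem Formulation}

There are $n$ clients, of which $b$ are malicious, with $1\le b<n/2$. The honest clients form a set $\mathcal H$ of size $m=n-b$.

\begin{definition}[Robust rules and mixing~\cite{nnm}]
A rule $\Agg:(\R^k)^n\to\R^k$ is \emph{$(b,\kappa)$-robust} if
\[
\|\Agg(u_1,\dots,u_n)-\bar u_S\|^2\le\kappa V(u_S)
\]
for all inputs and all $S\subset[n]$ of size $m$, where $u_S=(u_i)_{i\in S}$. The map $\mathrm{NNM}$ replaces each input by the mean of its $m$ nearest inputs, itself included. We call $F\circ\mathrm{NNM}$ a \emph{mixing rule} if $F$ is $(b,\kappa_0)$-robust for some finite $\kappa_0$.
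\end{definition}

A mixing rule is $(b,\kappa)$-robust with $\kappa=8b(\kappa_0+1)/m$~\cite[Lem.~1]{nnm}.

A \emph{scheme} is a pair of maps $\Enc:\R^d\to\R^k$ and $\Dec:\R^k\to\R^d$, which may depend on a shared random seed. For an honest input $v=(v_i)_{i\in\mathcal H}$, let
\[
\Err(v)=\sup\big\|\Dec(\Agg(u_1,\dots,u_n))-\bar v\big\|.
\]
Here $u_i=\Enc(v_i)$ for $i\in\mathcal H$, and the supremum is over the malicious messages. These are arbitrary vectors in $\R^k$, as in~\cite[Alg.~1]{xia}.

\begin{definition}[Robust-compatible compression]\label{def:compatible}
A scheme is \emph{$(\kappa',\delta,p)$-compatible} with $\Agg$ if, for every honest set and every honest input $v$,
\[
\Pr\big[\Err(v)^2>\kappa'V(v)+\delta\|\bar v\|^2\big]\le p .
\]
Given $\Agg$, $d$, $\delta$, and $p$, let $\kappa^\star$ be the infimum of such $\kappa'\ge0$ over all schemes.
\end{definition}

The honest input is fixed before the seed is drawn. This asks less than~\cite{xia}, where one good seed serves all inputs, so our lower bounds also apply there. Randomized schemes are taken to be Borel in the seed and the argument, and the rules used with them are Borel. The failure event is then analytic, and hence measurable after completion. Throughout, $0\le\delta<1$, $0<p\le1/4$, and
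\[
L=(1-\delta)d .
\]

\subsection{Preliminaries}

By the triangle and Cauchy--Schwarz inequalities, a $(b,\kappa)$-robust rule satisfies, for every $z\in\R^k$,
\begin{equation}\label{eq:ball}
\|\Agg(u_1,\dots,u_n)-z\|^2\le(1+\kappa)\big(V(u_{\mathcal H})+\|\bar u_{\mathcal H}-z\|^2\big)=\frac{1+\kappa}{m}\sum_{i\in\mathcal H}\|u_i-z\|^2 .
\end{equation}
For every $z\in\R^d$ and $\lambda\ge0$,
\begin{equation}\label{eq:cap}
\gamma\{x:\|x-z\|\le\lambda\|x\|\}\le\lambda^d .
\end{equation}
Indeed, for $\lambda>0$ the density of $\mathcal N(z,\lambda^2I)$ is at least $\lambda^{-d}$ times that of $\gamma$ on this set. By scaling, \eqref{eq:cap} holds for every $\mathcal N(0,s^2I)$ with $s>0$.

We also use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Borsuk--Ulam}~\cite{matousek}. If $k<d$ and $\Phi:S^{d-1}\to\R^k$ is continuous, then $\Phi(x)=\Phi(-x)$ for some $x$.
\item[(F2)] \emph{Gaussian small-set expansion}~\cite[Ch.~11]{odonnell}. Let $X,Z\sim\gamma$ be independent and $0\le\rho\le1$. For every Borel set $A$,
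$\Pr[X\in A,\ \rho X+\sqrt{1-\rho^2}Z\in A]\le\gamma(A)^{2/(1+\rho)}$.
\item[(F3)] \emph{Gaussian matrices}~\cite{ds}. A $K\times k$ standard Gaussian matrix $G$ with $K\ge k$ has $\E\|G\|\le\sqrt K+\sqrt k$. Its least singular value is below $\sqrt K-\sqrt k-r$ with probability at most $e^{-r^2/2}$.
\item[(F4)] \emph{Gaussian concentration}~\cite[Thm.~5.5]{blm}. If $h$ is $\sigma$-Lipschitz and $g\sim\gamma$, then $\E e^{\lambda h(g)}\le\exp(\lambda\E h(g)+\lambda^2\sigma^2/2)$.
\item[(F5)] \emph{Random projections}~\cite[Lem.~2.2]{dg}. Let $P$ be a uniformly random $d'\times d$ matrix with orthonormal rows, $d'<d$. For a unit vector $x$ and $0<\beta<1$,
$\Pr[\|Px\|^2\le\beta d'/d]\le\exp(\frac{d'}2(1-\beta+\ln\beta))$.
\end{enumerate}

\section{The Limits of Robust-Compatible Compression}

\subsection{Fixed Compression}

Every $(b,\kappa)$-robust rule has $\kappa\ge b/(n-2b)$~\cite{nnm}. Above this value, no fixed maps are compatible with all rules. The next theorem does not even need measurability.

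\begin{theorem}\label{thm:fixed}
Let $1\le k<d$, and let $\kappa>b/(n-2b)$ be such that a $(b,\kappa)$-robust rule on $\R^k$ exists. For all maps $\Enc$ and $\Dec$, all $\kappa'<\infty$, and all $\delta<1$, there are a $(b,\kappa)$-robust rule and an honest input $v$ with $\Err(v)^2>\kappa'V(v)+\delta\|\bar v\|^2$.
\end{theorem}

\begin{proof}
Choose $h>0$ with $h+\sqrt{\kappa'h^2+\delta}<1$, and a finite $(h/2)$-net $\{z_a\}$ of $S^{d-1}$. For $x\in S^{d-1}$, let $\psi_a(x)$ be probability weights proportional to $\max\{0,h-\|x-z_a\|\}$. The map $\Phi(x)=\sum_a\psi_a(x)\Enc(z_a)$ is continuous. By (F1), there are $x$ and $y$ with $\Phi(x)=\Phi(-x)=y$.

Draw $v_1,\dots,v_m$ independently from the net with weights $\psi_a(x)$. The vectors $u_i=\Enc(v_i)$ have expectation $y$. With $s^2=\E\|u_1-y\|^2$, we have $\E\|\bar u-y\|^2=s^2/m$ and $\E V(u)=(m-1)s^2/m$. Some outcome therefore satisfies
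\[
\|\bar u-y\|^2\le V(u)/(m-1)\le\kappa V(u),
\]
where we used $\kappa>b/(m-b)\ge1/(m-1)$. Fix this outcome.

Let all malicious clients send one vector of norm $\Lambda$. For a set $S$ of size $m$ containing $j\ge1$ malicious clients, as $\Lambda\to\infty$,
\[
\frac{\|y-\bar u_S\|^2}{V(u_S)}\to\frac{j}{m-j}\le\frac b{n-2b}<\kappa .
\]
For large $\Lambda$, the output $y$ thus meets all robustness constraints on this message tuple. The same argument at $-x$ gives a second tuple for which $y$ is admissible. Redefine any $(b,\kappa)$-robust rule to output $y$ on these two tuples. It remains $(b,\kappa)$-robust.

The two honest inputs have $V(v)\le h^2$ and $\|\bar v\|\le1$, and their means are within $h$ of $x$ and $-x$, respectively. If the guarantee held for both, then $\Dec(y)$ would be at distance less than $1$ from both $x$ and $-x$, which is impossible.
\end{proof}

\subsection{Steering and Separators}

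For randomized schemes, we fix the rule in advance. The next lemma is the only property of mixing rules that the lower bound uses.

\begin{lemma}[Steering]\label{lem:steer}
Let $\Agg$ be a mixing rule, $t\in[b]$, and $w=t/m$. Suppose that $m-t$ honest clients send $u$ and the other $t$ send $u'$. Then the malicious clients can make the output equal to any $y$ with $\|y-u\|\le\frac w3\|u-u'\|$.
\end{lemma}

\begin{proof}
Let $t$ malicious clients send $z=u+(y-u)/w$, and let the others send $u'$. If $u=u'$, all messages equal $y$ and we are done. Otherwise, the $m$ messages equal to $u$ or $z$ are within $\frac13\|u-u'\|$ of one another and at least $\frac23\|u-u'\|$ from the rest. NNM replaces each of them by their mean, which is $y$. The rule $F$ then receives $m$ copies of $y$. These have variance zero, so it outputs $y$.
\end{proof}

The attack will steer the output into a fixed finite set $\mathcal Y$, which is too small to decode from. The next lemma says that an encoder can avoid this only by keeping nearby inputs inside one part of a partition into sets of small measure.

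\begin{lemma}[Separator]\label{lem:sep}
Let $U_0,\dots,U_\ell$, with $\ell\ge1$, be random vectors in $\R^k$. Let $\nu$ be the law of $U_0$, and let $\mathcal E$ be an event. Fix $\eta,a\in(0,1]$ and $N\ge1$. There are a finite set $\mathcal Y\subset\R^k$ and a countable family $\mathcal P$ of disjoint Borel sets, with
\[
|\mathcal Y|\le N\Big(\frac{300\ell}{\eta a}\Big)^k,\qquad \nu(P)\le\frac{2^{25k}}N\quad\text{for all }P\in\mathcal P,
\]
such that, with probability at least $\frac12e^{-ak}\Pr[\mathcal E]$, the event $\mathcal E$ occurs together with one of the following:
\begin{enumerate}
\item[(i)] $U_0$ and $U_\ell$ lie in the same member of $\mathcal P$;
\item[(ii)] $\|y-U_i\|\le\eta\|U_i-U_j\|$ for some $y\in\mathcal Y$ and some $i,j$ with $|i-j|=1$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:sep}. Neither bound depends on how many scales the distances $\|U_i-U_j\|$ occupy. This is what lets us allow unlimited precision.

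\subsection{Randomized Compression}

\begin{proposition}\label{prop:master}
Let $d\ge7$, and suppose that a scheme is $(\kappa',\delta,p)$-compatible with a mixing rule. Then for all $t\in[b]$ and $\phi\in(0,1/4]$, with $w=t/m$,
\begin{equation}\label{eq:master}
\delta+2500\,\kappa'wp^2\phi^2\ \ge\ e^{-24/(d\phi^2)}\big(2^{-40}pw\phi^2\big)^{2(k+1)/d}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\lambda^2$ for the left side. Let $\ell=\lfloor1/(4p)\rfloor$, so that $\ell\ge1/(8p)$. For independent $X,Z\sim\gamma$, set
\[
X_i=\cos(i\phi/\ell)X+\sin(i\phi/\ell)Z,\qquad i=0,\dots,\ell .
\]
For each of the $2\ell$ ordered pairs $(i,j)$ with $|i-j|=1$, let $v^{ij}$ be the honest input made of $m-t$ copies of $X_i$ and $t$ copies of $X_j$. Its mean $\bar v^{ij}=(1-w)X_i+wX_j$ is a nondegenerate centered isotropic Gaussian vector, and $V(v^{ij})\le w\|X_i-X_j\|^2$.

Let $\mathcal E$ be the event that $\|Z\|\le2\|X\|$ and that the guarantee of Definition~\ref{def:compatible} holds for all $2\ell$ inputs. We have
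\[
\Pr[\|Z\|>2\|X\|]\le\E e^{\frac3{16}(\|Z\|^2-4\|X\|^2)}=(4/5)^d\le1/4 .
\]
Hence $\Pr[\mathcal E]\ge3/4-2\ell p\ge1/4$. Fix a seed for which $\mathcal E$ has probability at least $1/4$ over $(X,Z)$.

On $\mathcal E$, the curve $\theta\mapsto X\cos\theta+Z\sin\theta$ has speed at most $\sqrt5\|X\|$. Therefore $\|X_i-X_j\|\le8\sqrt5\,p\phi\|X\|$ and $\|\bar v^{ij}\|\ge(1-\sqrt5/4)\|X\|$. Together these give $\|X_i-X_j\|\le50p\phi\|\bar v^{ij}\|$, and so
\begin{equation}\label{eq:rel}
\Err(v^{ij})\le\lambda\|\bar v^{ij}\|\quad\text{on }\mathcal E .
\end{equation}

Apply Lemma~\ref{lem:sep} with
\[
U_i=\Enc(X_i),\qquad \eta=w/3,\qquad a=\phi^2,\qquad N=2^{25k}e^{4k+12/\phi^2}.
\]
We bound its two alternatives separately. The correlation of $X_0$ and $X_\ell$ is $\cos\phi$, and $2/(1+\cos\phi)=1+\tan^2(\phi/2)\ge1+\phi^2/4$. Applying (F2) to the disjoint sets $\Enc^{-1}(P)$ gives
\[
\Pr[\text{(i)}]\le\sum_{P\in\mathcal P}\nu(P)^{1+\phi^2/4}\le(2^{25k}/N)^{\phi^2/4}=e^{-ak-3}\le e^{-ak}/16 .
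\]
If $\mathcal E$ and (ii) hold, then Lemma~\ref{lem:steer} lets the malicious clients produce some $y\in\mathcal Y$ on some input $v^{ij}$. By~\eqref{eq:rel}, $\|\Dec(y)-\bar v^{ij}\|\le\lambda\|\bar v^{ij}\|$. The set $\mathcal Y$ does not depend on $(X,Z)$, so~\eqref{eq:cap} bounds the probability of this by $2\ell|\mathcal Y|\lambda^d$.

By the lemma, the two probabilities add up to at least $e^{-ak}/8$. Thus $2\ell|\mathcal Y|\lambda^d\ge e^{-ak}/16$, and
\[
\lambda^{-d}\le32\ell e^{ak}|\mathcal Y|
\le\frac8p\,e^{12/\phi^2}\Big(\frac{225\cdot2^{25}e^{4+1/16}}{pw\phi^2}\Big)^k
\le e^{12/\phi^2}\Big(\frac{2^{40}}{pw\phi^2}\Big)^{k+1}.
\]
Raising both sides to the power $-2/d$ gives~\eqref{eq:master}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Agg$ be a mixing rule.
\begin{enumerate}
\item If $L\ge5000\,k\ln(n/b)$, then
\[
\kappa^\star\ge c_1(1-\delta)\min\Big\{e^{L/(16k)},\ \frac{nL}{p^2}\Big\}.
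\]
\item If $\delta=0$, $d\ge16$, and $k<d$, then
\[
\kappa^\star\ge c_2\,\frac{nd}{p^2}\Big(\frac p{nd}\Big)^{2(k+1)/d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, let $z=\min\{2^{-40}e^{L/(16k)},\,mL/(100p^2)\}$. Since $n/b>2$, the hypothesis gives $L\ge3200$ and $z\ge256m/b$.

Fix $t\in[b]$, and let $p'$ range over $[p,1/4]$ and $\phi^2$ over $[100/L,1/16]$. Then $m/(tp'^2\phi^2)$ takes every value in $[256m/t,\,mL/(100p^2t)]$. The endpoints have ratio at least $2$, so these intervals together cover $[256m/b,\,mL/(100p^2)]$. We can therefore choose $t$, $p'$, and $\phi$ with $wp'^2\phi^2=1/z$.

A $(\kappa',\delta,p)$-compatible scheme is also $(\kappa',\delta,p')$-compatible. Moreover, $2^{-40}p'w\phi^2\ge2^{-40}/z\ge e^{-L/(16k)}$ and $k+1\le2k$. So~\eqref{eq:master} gives
\[
\delta+2500\kappa'/z\ge e^{-0.24L/d-0.25L/d}\ge1-(1-\delta)/2 .
\]
Hence $\kappa'\ge(1-\delta)z/5000$, and part 1 follows because $m>n/2$.

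For part 2, take $t=1$ and $\phi^2=1/d$ in~\eqref{eq:master}, and use $2(k+1)/d\le2$.
\end{proof}

Part 2 concerns the usual criterion, which has no relative error term. Under it, every fixed compression rate $d/k>2$ already costs a power of $nd$ as $d$ grows.

\section{Matching Constructions}

In this section $\Agg$ is any $(b,\kappa)$-robust rule unless stated otherwise. The schemes depend on it only through $\kappa$.

\subsection{Compression to One Coordinate}

Choose $B$ so large that $B$ independent, uniformly placed closed unit balls cover the torus $\R^d/8\Z^d$ with probability at least $1/2$. Draw balls $1,\dots,B$ conditioned on covering it. Ball $0$ is centered at the origin and has an independent radius, uniform on $[1/2,1]$. Let the \emph{label} $\chi(x)\in\{0,\dots,B\}$ be the index of the first ball that contains $x$ modulo $8\Z^d$. With $M=1+8B\sqrt{1+\kappa}$, define
\begin{equation}\label{eq:onedim}
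\Enc(x)=\sum_{j\in\Z}\chi(2^{-j}x)\,M^j .
\end{equation}
The sum converges because $\chi(2^{-j}x)=0$ once $2^j\ge2\|x\|$. Nearby inputs are likely to share their leading digits, and a robust rule can then disturb only the later ones.

\begin{lemma}\label{lem:onedim}
There is a decompression map for~\eqref{eq:onedim} such that, for every honest input $v$ and every $\Delta>0$,
\[
\Pr[\Err(v)>\Delta]\le\frac{112\sqrt{d\,m\,V(v)}}{\Delta}.
\]
Moreover, $\Err(v)\le8\max_i\|v_i\|$ almost surely. The same holds for every $k\ge1$ after padding with zeros.
\end{lemma}

The proof is given in Appendix~\ref{app:onedim}.

\subsection{Compression by Packing Signs}

Let $\delta>0$ and $2\le k\le d$. Set $q=\lceil19d/(p\delta(k-1))\rceil$ and $K=q(k-1)$. Draw a $K\times d$ standard Gaussian matrix $G$, and let $s(x)=\mathrm{sign}(Gx)\in\{\pm1\}^K$. Split $s(x)$ into $k-1$ blocks of length $q$, and read each block as the binary expansion of a number in $2^{-q}\{0,\dots,2^q-1\}$. This gives a vector $f(x)\in[0,1]^{k-1}$. Define
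\[
\Enc(x)=\|x\|\big(1,\ f(x)/\sqrt{k-1}\big).
\]
To decompress $y=(y_0,y')$, output $0$ if $y_0\le0$. Otherwise, round each entry of $\sqrt{k-1}\,y'/y_0$ to the nearest of the $2^q$ allowed numbers, and read off the signs $\hat s$. Output $y_0\,\Pi(\sqrt{\pi/2}\,G^T\hat s/K)$, where $\Pi$ is the projection onto the unit ball.

\begin{lemma}\label{lem:signs}
This scheme is $(\kappa',\delta,p)$-compatible with $\kappa'=(1+\kappa)^3\exp(c_3d/(p\delta k))$.
\end{lemma}

The proof is given in Appendix~\ref{app:signs}.

\subsection{Theoretical Guarantees}

When $\delta$ is close to $1$, we first project to dimension $O(L)$. Part 2 below is a valid replacement for the JL claim of~\cite{xia}.

\begin{proposition}\label{prop:upper}
Suppose that $L\ge\ln(2/p)$.
\begin{enumerate}
\item For every $k\ge1$, $\kappa^\star\le1120^2(1-\delta)nL/p^2$.
\item If $k\ge5L$, a linear scheme achieves $\kappa'=10(1-\delta)\kappa/p$.
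\end{enumerate}
\end{proposition}

\begin{proof}
Let $d'=\min\{d,\lceil4L\rceil\}\le5L$, and let $P$ be a uniformly random $d'\times d$ matrix with orthonormal rows. Run an inner scheme on the vectors $Pv_i$, and multiply its output by $P^T$. If $\Err'$ is the inner error, then
\[
\Err(v)^2=\|\bar v\|^2-\|P\bar v\|^2+\Err'^2 .
\]
By (F5) with $\beta=1/4$, we have $\|\bar v\|^2-\|P\bar v\|^2\le\delta\|\bar v\|^2$ except with probability $e^{-L}\le p/2$. This is trivial if $d'=d$. Also, $\E V(Pv)=(d'/d)V(v)$.

For part 1, use Lemma~\ref{lem:onedim} in dimension $d'$. By Jensen's inequality, $\Pr[\Err'>\Delta]\le112d'\sqrt{mV(v)/d}/\Delta$. So $\Err'^2\le224^2d'^2mV(v)/(dp^2)$ except with probability $p/2$.

For part 2, send $Pv_i$ padded with zeros. Then $\Err'^2\le\kappa V(Pv)$. By Markov's inequality, this is at most $2\kappa d'V(v)/(dp)$ except with probability $p/2$.
\end{proof}

\begin{theorem}\label{thm:main}
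Let $\Agg$ be a $(b,\kappa)$-robust mixing rule.
\begin{enumerate}
\item \textbf{High compression rates}: If $L\ge c_4k\ln(nd/p)$, then, with absolute implied constants,
\[
\kappa^\star=\Theta\big((1-\delta)^2nd/p^2\big).
\]
\item \textbf{Dependence on the rate}: Fix $\delta\in(0,1)$, $p$, and an upper bound on $\kappa$. There is a constant $c$ such that, if $k\ge2$ and $d/k\ge c\ln(n/b)$, then
\[
\kappa^\star=\min\{e^{\Theta(d/k)},\ \Theta(nd)\}.
\]
Here $c$ and the implied constants depend only on the fixed quantities.
\item \textbf{Mean squared error}: Let $0<\delta\le1/8$ and $d\ge c_5k\ln(nd/\delta)$. The infimum of the $\kappa'$ for which some scheme satisfies $\E\,\Err(v)^2\le\kappa'V(v)+\delta\|\bar v\|^2$ on all honest inputs is $\Theta(nd/\delta)$, with absolute implied constants.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, for large $c_4$ the hypotheses of Theorem~\ref{thm:lower}(1) and Proposition~\ref{prop:upper} hold, and $e^{L/(16k)}\ge nL/p^2$. The two bounds then match.

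In part 2, the upper bound follows from Lemma~\ref{lem:signs} and Proposition~\ref{prop:upper}(1). The lower bound follows from Theorem~\ref{thm:lower}(1), since $c_1(1-\delta)e^{L/(16k)}\ge e^{L/(32k)}$ when $c$ is large.

In part 3, Markov's inequality shows that such a scheme is $(\kappa'/(2\delta),\,1/2,\,2\delta)$-compatible. Part 1 gives $\kappa'/(2\delta)=\Omega(nd/\delta^2)$. Conversely, let $\sigma^2=mV(v)$ and $r=\max_i\|v_i\|\le\|\bar v\|+\sigma$. By Lemma~\ref{lem:onedim},
\[
\E\,\Err(v)^2\le\int_0^{8r}2\Delta\,\frac{112\sqrt d\,\sigma}{\Delta}\,\mathrm d\Delta
=1792\sqrt d\,\sigma r
\le\delta\|\bar v\|^2+\Big(\frac{896^2}{\delta}+1792\Big)d\sigma^2 .\qedhere
\]
\end{proof}

\begin{remark}
Suppose that the honest updates are gradients and their mean is the gradient of a $\beta$-smooth loss. By the descent lemma, a step of size $1/\beta$ along an output satisfying~\eqref{eq:informal} lowers the loss by at least $((1-\delta)\|\bar v\|^2-\kappa'V)/(2\beta)$. In this guarantee, $1/(1-\delta)$ is the slowdown and $\kappa'V/(1-\delta)$ is the error floor. The net saving in transmitted coordinates is therefore $L/k$. For fixed $p$, a random projection keeps $\kappa'/(1-\delta)=O(\kappa)$ but yields no net saving. For a fixed fraction of malicious clients, Theorem~\ref{thm:lower} shows that $\kappa'/(1-\delta)$ must grow exponentially with the net saving, until it reaches order $nL$.
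\end{remark}

\begin{remark}
The lower bounds concern the one-round criterion~\eqref{eq:informal}. They do not rule out methods that decompress before aggregating, or analyses that average errors over rounds. They do not bear on the privacy guarantee or the measurements in~\cite{xia}. Our constants are large and have not been optimized. The constructions serve to show tightness: the map~\eqref{eq:onedim} saves coordinates but not bits, and it is not efficient to compute.
\end{remark}

\section{Conclusion}

We determined the price of running a robust rule on dimension-reduced updates. No fixed compression is compatible with all robust rules. For randomized compression and mixing rules, the best coefficient grows exponentially with the compression rate and saturates at $\Theta((1-\delta)^2nd/p^2)$, which a single coordinate attains. We leave open the constant in the exponent, the range $L/k=O(\log(n/b))$ when $b/n\to0$, and the price for particular rules without mixing, such as the plain trimmed mean.

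\appendix

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Set $K=25k$ and $\alpha=a/(26\ell)$.

\textit{Step 1: A hierarchy of cells.} Take $\theta$ uniform on $[0,1)$ and independent fair bits $\beta_0,\beta_1,\dots$. For $s\in\Z$, partition the line into the intervals
\[
\theta+\sum_{0\le j<s}\beta_j2^j+2^s[i,i+1),\qquad i\in\Z .
\]
These partitions are nested, and the offset at level $s$ is uniform modulo $2^s$. Take $K$ independent such systems and an independent $K\times k$ standard Gaussian matrix $G$ with rows $g_r$.

Two points $u,u'\in\R^k$ lie in the same \emph{cell of level $s$} if, for every $r$, the numbers $\langle g_r,u\rangle$ and $\langle g_r,u'\rangle$ lie in the same level-$s$ interval of the $r$th system. There are countably many cells. Each is a disjoint union of at most $2^K$ cells of the next lower level.

For $u\ne u'$, let $s(u,u')$ be the least integer $s$ with $\alpha2^s\ge\|u-u'\|$. Call a pair $u,u'$ \emph{intact} if $u=u'$ or the points share a cell of level $s(u,u')$. An intact pair also shares a cell at every higher level.

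Row $r$ separates a fixed pair at level $s=s(u,u')$ with probability at most $2^{-s}\E|\langle g_r,u-u'\rangle|\le\alpha$. The rows are independent. So for fixed $u_0,\dots,u_\ell$, all consecutive pairs are intact with probability at least
\[
(1-\ell\alpha)^K=(1-a/26)^{25k}\ge e^{-ak}.
\]
By (F3), the least singular value of $G$ is at least $\sqrt k$, except with probability $e^{-9k/2}\le\frac12e^{-ak}$. By Fubini's theorem, we can fix a hierarchy for which this singular value bound holds and
\begin{equation}\label{eq:intact}
\Pr[\mathcal E\text{ occurs and all pairs }U_{i-1},U_i\text{ are intact}]\ge\tfrac12e^{-ak}\Pr[\mathcal E].
\end{equation}
Its cells of level $s$ have diameter at most $2^s\sqrt{K/k}=5\cdot2^s$.

\textit{Step 2: The family $\mathcal P$.} Let $\mathcal A$ be the finite set of points with $\nu(\{u\})\ge1/N$, and let $\nu'$ be the restriction of $\nu$ to $\R^k\setminus\mathcal A$. Every point has an open neighborhood of $\nu'$-measure less than $1/N$. Some compact set has a complement of measure less than $1/N$. By compactness, every Borel set of sufficiently small diameter has $\nu'$-measure at most $1/N$. Fix a level $s_0$ at which this holds for all cells.

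Process the levels $s_0+1,s_0+2,\dots$ in order. For a cell $Q$ of the current level, let $Q^\circ$ be $Q$ with $\mathcal A$ and all previously selected cells removed. \emph{Select} $Q$ if $\nu(Q^\circ)>1/N$.

Each child of $Q$ either was selected or contributes at most $1/N$ to $\nu(Q^\circ)$. Hence $\nu(Q^\circ)\le2^K/N$. The sets $Q^\circ$ of the selected cells are disjoint from one another and from $\mathcal A$, so
\begin{equation}\label{eq:count}
|\mathcal A|+\#\{\text{selected cells}\}\le N .
\end{equation}

Now consider the points that lie neither in $\mathcal A$ nor in a selected cell. Call two of them equivalent if they share a cell. There are countably many classes. Each is an increasing union of Borel sets of measure at most $1/N$, so it has measure at most $1/N$. Let $\mathcal P$ consist of these classes and the sets $Q^\circ$ of the selected cells. Then $\mathcal P$ partitions $\R^k\setminus\mathcal A$. A point outside $\mathcal A$ that lies in a selected cell belongs to $Q^\circ$ for the lowest such cell $Q$.

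\textit{Step 3: The set $\mathcal Y$.} For each selected cell of level $s$, take an $(\eta\alpha2^s)$-net of it. By the usual volume bound, the net can be chosen with at most
\[
\Big(1+\frac{10}{\eta\alpha}\Big)^k\le\Big(\frac{300\ell}{\eta a}\Big)^k
\]
points. Let $\mathcal Y$ be the union of $\mathcal A$ and these nets. The bound on $|\mathcal Y|$ follows from~\eqref{eq:count}.

\textit{Step 4: The two alternatives.} Suppose that the event in~\eqref{eq:intact} occurs and (i) fails. If some $U_i$ lies in $\mathcal A$, then (ii) holds with $y=U_i$. Otherwise, two consecutive points $u,u'$ lie in different members of $\mathcal P$. They share a cell because they are intact. If they lay in exactly the same selected cells, they would therefore lie in the same member of $\mathcal P$. So some selected cell, of level $s$, contains exactly one of them, say $u$.

Intactness forces $s<s(u,u')$, that is, $\alpha2^s<\|u-u'\|$. The net of this cell contains a point $y$ with
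\[
\|y-u\|\le\eta\alpha2^s\le\eta\|u-u'\| .
\]
This is (ii). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:onedim}}\label{app:onedim}

\textit{Step 1: Decompression.} If two points have the same label, their difference is within $2$ of $8\Z^d$. Their distance is then not in $(2,6)$. If $\|x-x'\|>2^{J+1}$, then $2^{-j}\|x-x'\|\in(2,4]$ for some $j\ge J$, so the digits of $x$ and $x'$ in~\eqref{eq:onedim} differ at level $j$. Let $J'\ge J$ be the highest level at which they differ. Then
\[
|\Enc(x)-\Enc(x')|\ge M^{J'}-\frac{BM^{J'}}{M-1}\ge\frac78M^J .
\]
Consequently, for all $J\in\Z$,
\begin{equation}\label{eq:inverse}
|\Enc(x)-\Enc(x')|\le M^J/2\quad\Longrightarrow\quad\|x-x'\|\le2^{J+1}.
\end{equation}
So $\Enc$ is injective and has a uniformly continuous inverse. Let $\mathcal K$ be the closure of $\Enc(\mathbb Q^d)$, and extend the inverse continuously from $\Enc(\mathbb Q^d)$ to $\mathcal K$. Define $\Dec(y)$ as its value at the point of $\mathcal K$ nearest to $y$, taking the smaller point in a tie. Using the countable set $\mathbb Q^d$ makes $\Dec$ Borel in the seed and $y$. If $k>1$, the map $\Dec$ reads only the first coordinate.

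\textit{Step 2: Error when the leading digits agree.} Fix an honest input and set $\sigma^2=mV(v)=\sum_i\|v_i-\bar v\|^2$. Almost surely, none of the points $2^{-j}\bar v$ lies on the boundary of a ball. Then $\Enc$ is continuous at $\bar v$, and so $\Enc(\bar v)\in\mathcal K$.

Call level $j$ \emph{cut} if the points $2^{-j}\bar v$ and $2^{-j}v_i$, $i\in\mathcal H$, do not all have the same label. If no level $j\ge J$ is cut, then $|\Enc(v_i)-\Enc(\bar v)|\le BM^J/(M-1)$ for all $i$. By~\eqref{eq:ball}, every possible aggregate is within $M^J/8$ of $\Enc(\bar v)$. Its nearest point in $\mathcal K$ is thus within $M^J/4$ of $\Enc(\bar v)$. By~\eqref{eq:inverse} and continuity,
\begin{equation}\label{eq:uncut}
\text{no level }j\ge J\text{ is cut}\quad\Longrightarrow\quad\Err(v)\le2^{J+1}.
\end{equation}
All labels are $0$ at levels with $2^j\ge2\max_i\|v_i\|$. This gives $\Err(v)\le8\max_i\|v_i\|$.

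\textit{Step 3: Probability of a cut.} We claim that level $j$ is cut with probability at most $14\sqrt d\,\sigma2^{-j}$. By scaling, take $j=0$. We may assume that $\tau=\sqrt d\,\sigma\le1/14$.

The points have diameter at most $2\sigma$. Hence ball $0$ contains some but not all of them with probability at most $4\sigma\le4\tau$.

For the other balls, first consider an infinite sequence of independent uniform centers. Let $W_\cup$ and $W_\cap$ be the union and intersection of the unit balls around $\bar v$ and the $v_i$. Both embed in the torus. The first center that covers any of the points is uniform on $W_\cup$. It covers all of them exactly when it lies in $W_\cap$.

Let $e_i=v_i-\bar v$ and $h(x)=\max_i|\langle x,e_i\rangle|$. The ray from $\bar v$ in a unit direction $\theta$ leaves the unit ball around $v_i$ at distance
\[
\langle\theta,e_i\rangle+\sqrt{1-\|e_i\|^2+\langle\theta,e_i\rangle^2}\ \in\ [1-h(\theta)-\sigma^2,\ 1+h(\theta)] .
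\]
Let $g\sim\gamma$ and $\theta=g/\|g\|$. Since $h(x)^2\le\sum_i\langle x,e_i\rangle^2$, we have $\E h(\theta)\le\sigma/\sqrt d$ and $\E h(g)\le\sigma$. Also, $h$ is $\sigma$-Lipschitz. Normalize volume so that the unit ball has volume $1$. Integration in polar coordinates gives
\begin{align*}
\mathrm{vol}(W_\cap)&\ge\E(1-h(\theta)-\sigma^2)^d\ge1-\tau-\tau^2\ge1-2\tau,\\
\mathrm{vol}(W_\cup)&\le\E e^{dh(\theta)}\stackrel{(a)}{\le}\E e^{\sqrt{2d}\,h(g)}\stackrel{(b)}{\le}e^{\sqrt2\tau+\tau^2}\le e^{3\tau}.
\end{align*}
Here $(a)$ is Jensen's inequality in $\|g\|$, using $\E\|g\|\ge\sqrt{d/2}$, and $(b)$ is (F4). The first relevant center therefore misses one of the points with probability at most $1-(1-2\tau)e^{-3\tau}\le5\tau$. Conditioning on the first $B$ balls covering the torus at most doubles this. Adding the contribution of ball $0$ proves the claim.

\textit{Step 4: The tail bound.} Choose $J$ with $2^{J+1}\le\Delta<2^{J+2}$. By~\eqref{eq:uncut} and a union bound over $j\ge J$,
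\[
\Pr[\Err(v)>\Delta]\le28\sqrt d\,\sigma2^{-J}\le112\sqrt d\,\sigma/\Delta .
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:signs}}\label{app:signs}

Write $V=V(v)$, and set
\[
\xi=p\sqrt\delta\,2^{-q-8},\qquad \tau=\frac{p\xi^2}{18(1+\kappa)q}\le1 .
\]
We show that $\kappa'=10(1+\kappa)/\tau^2$ suffices. This is $(1+\kappa)^3e^{O(q)}$ because $1/(p\delta)\le q$. Since $q=O(d/(p\delta k))$, the lemma follows.

\textit{Case 1: $V\ge\tau^2\|\bar v\|^2$.} We have $\|\Enc(x)\|^2\le2\|x\|^2$ and $\|\Dec(y)\|\le\|y\|$. By~\eqref{eq:ball} with $z=0$, every possible aggregate $y$ satisfies $\|y\|^2\le2(1+\kappa)(\|\bar v\|^2+V)$. Hence, for every seed,
\[
\Err(v)^2\le4(1+\kappa)(\|\bar v\|^2+V)+2\|\bar v\|^2\le10(1+\kappa)V/\tau^2 .
\]

\textit{Case 2: $V<\tau^2\|\bar v\|^2$.} Both maps are positively homogeneous, and we use the rule only through~\eqref{eq:ball}. So we may assume that $\|\bar v\|=1$.

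A given entry of $s(v_i)$ differs from that of $s(\bar v)$ with probability at most $\|v_i-\bar v\|$. Indeed, when this distance is below $1$, the probability is the angle between the two vectors divided by $\pi$, and the angle is at most $\arcsin\|v_i-\bar v\|$. Moreover,
\[
\|\Enc(v_i)-\Enc(\bar v)\|^2\le4\|v_i-\bar v\|^2+\frac{2}{k-1}\|f(v_i)-f(\bar v)\|^2 .
\]
A union bound over the $q$ signs in each block gives
\[
\E\,\frac1m\sum_i\|\Enc(v_i)-\Enc(\bar v)\|^2\le4V+2q\sqrt V\le6q\tau .
\]

The vector $\tilde v=\sqrt{\pi/2}\,G^Ts(\bar v)/K$ is an average of $K$ independent vectors, each with mean $\bar v$ and expected squared norm $\pi d/2$. So $\E\|\tilde v-\bar v\|^2\le\pi d/(2K)\le p\delta/12$. By (F3), $\E\|G\|\le2\sqrt K$.

Apply Markov's inequality to these three expectations, each with failure probability $p/3$, and use~\eqref{eq:ball}. With probability at least $1-p$, every possible aggregate $y$ satisfies
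\[
\|y-\Enc(\bar v)\|\le\xi,\qquad\|\tilde v-\bar v\|\le\sqrt\delta/2,\qquad\|G\|\le6\sqrt K/p .
\]
On this event, $|y_0-1|\le\xi\le1/2$ and $\|y'/y_0-f(\bar v)/\sqrt{k-1}\|\le4\xi$. An entry is rounded incorrectly only if its error is at least $2^{-q-1}$. So at most a fraction $4^{q+3}\xi^2$ of the blocks is wrong, and $\|\hat s-s(\bar v)\|\le2^{q+4}\xi\sqrt K$. Since $\Pi$ is nonexpansive and fixes $\bar v$,
\[
\|\Dec(y)-\bar v\|\le\xi+\frac{\sqrt\delta}2+\sqrt{\frac\pi2}\cdot\frac{6\cdot2^{q+4}\xi}{p}
\le\frac{\sqrt\delta}2+\frac{2^{q+7}\xi}{p}=\sqrt\delta .
\]
Thus $\Err(v)^2\le\delta\|\bar v\|^2$ with probability at least $1-p$. \hfill$\square$

\end{document}
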